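# Hinge-loss hyperparameter tuning for Gaussian support vector machines and the curse of dimensionality

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the Mathematical Program with Complementarity Constraints (MPCC) that tunes the hyperparameters $C$ and $\gamma$ of a Gaussian-kernel Support Vector Machine (SVM) by minimising the cross-validated hinge loss, and we determine how well its solutions classify. We take $n$ independent examples in a fixed dimension $d\ge2$ and bound $C$ by an arbitrary fixed power of $n$. All rates hold up to logarithmic factors, with probability tending to one. Suppose that the class densities are smooth and positive near one point at which they cross transversally. We prove that every feasible point then obeys a trade-off: a small excess hinge risk $\mathcal H$ forces an excess misclassification risk of at least $\mathcal H^{-d/2}/n$. Under additional Lipschitz, margin and tail conditions, every global solution has excess misclassification risk $n^{-2/(d+2)}$. This rate is exact for each individual distribution, however simple. For two spherical Gaussian classes, the model has feasible points with rate $1/n$, and a grid search on the validation accuracy attains $n^{-2/3}$ in every dimension. We also give a modified MPCC whose global solutions attain this faster rate on that example.

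**Keywords:** Mathematical program with complementarity constraints, Hyperparameter optimisation, Bilevel optimisation, Support vector machines, Learning rates

**MSC Classification:** 90C33, 62H30, 62G20, 68Q32

## 1 Introduction

Bilevel optimisation has become a standard way to formulate cross-validation [3, 12, 14]. The lower level trains a model, the upper level minimises a validation loss, and the optimality conditions of the lower level turn the whole into an MPCC. The number of validation errors is discontinuous, so the upper level often uses the hinge loss in its place [7, 9, 18].

Ward, Zemkoho and Ahipaşaoğlu [18] study this model for the Gaussian-kernel SVM. They introduce a constraint qualification, the MPCC-MFCQ-C, verify it for the model, and use it to analyse the penalisation and Scholtes relaxation methods. In their experiments, sequential penalisation reaches a target test accuracy faster than derivative-free search. Their theory concerns how to solve the program. It leaves open whether a solution is a good classifier.

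The usual justification of the hinge loss is Zhang's inequality [19]: the excess misclassification risk $\mathcal E$ is at most the excess hinge risk $\mathcal H$. It underlies the classical learning rates for Gaussian SVMs [4, 10, 15, 16]. These are upper bounds whose exponents deteriorate with the dimension. They do not say whether the deterioration really occurs on an easy problem, and the inequality can be very loose [6]. Minimax lower bounds [1] do not settle this either, since they concern the worst member of a class of distributions.

In this paper, we show that it does occur, and that the upper-level objective causes it. Throughout, $d\ge2$ is fixed, $C$ is at most a fixed power of $n$, and statements hold with probability tending to one. We first assume only that the class densities are smooth and positive near one point at which they cross transversally. We prove that the SVMs for all values of the hyperparameters simultaneously satisfy

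$$
\Big(\mathcal E+\frac1n\Big)\,\mathcal H^{d/2}\ \gtrsim\ \frac{1}{n(\log n)^{20d}};
$$

cf. Theorem 3.4. Thus the hinge risk cannot be driven towards its optimal value without a loss of accuracy, whichever algorithm is used. Under additional Lipschitz, margin and tail conditions, we then show that every global solution of the MPCC has

$$
\mathcal E=n^{-2/(d+2)}\quad\text{up to logarithmic factors, from above and from below;}
$$

cf. Theorem 4.3. This is the minimax rate for Lipschitz regression functions with margin exponent one and a density bounded below [1]. The tuned SVM therefore meets this worst-case rate on every distribution in our class. To the best of our knowledge, no distribution-wise lower bound of this kind was known for a cross-validated SVM.

Subsequently, we apply these results to two spherical Gaussian classes. Up to logarithmic factors, the choice $(C,\gamma)=(1,1/n)$ has excess misclassification risk $1/n$, and a small grid search on the validation accuracy attains $n^{-2/3}$. Solving the MPCC globally is thus polynomially worse than grid search in every dimension $d\ge2$. We give a change of the validation constraints that removes this gap and retains the MPCC-MFCQ-C; cf. Theorem 5.2.

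The lower bound rests on the following idea. A small hinge risk requires a sharp transition at the decision boundary, and hence a large $\gamma$. For large $\gamma$, the prediction at a point depends essentially only on the bias and on nearby examples. Those examples are too few to reveal on which side of the boundary the point lies.

Section 2 describes the model and gives two sensitivity estimates. Section 3 treats all feasible points, and Section 4 treats global solutions. Section 5 contains the application.

## 2 Preliminaries on the tuning model

Fix integers $d\ge2$ and $K\ge2$ and a number $A\ge1$. The examples $(x_i,y_i)\in\mathbb R^d\times\{-1,1\}$, $i=1,\dots,n$, are independent with law $P$, and $P_n$ is their empirical measure. We write $\ell=\log n$ and assume that $n$ is large. The abbreviation *whp* means with probability tending to one as $n\to\infty$. The symbol $c$ denotes a positive constant that may change between occurrences. It depends only on $P,d,K,A$, as do the constants implicit in $\lesssim$ and $O(\cdot)$.

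### 2.1 The model

Let $G_\gamma(x)=\exp(-\gamma|x|^2)$, and let $\|\cdot\|_\gamma$ be the norm of its reproducing kernel Hilbert space. Split the indices, independently of the data, into folds $I_1,\dots,I_K$ whose sizes differ by at most one. Set
$$f^k=b^k+\sum_{i\notin I_k}\alpha_i^ky_iG_\gamma(\cdot-x_i).$$
The model of [18], with an added upper bound on $C$, is

$$
\begin{aligned}
\underset{C,\gamma,\zeta,\alpha,\underline v,\bar v,b}{\text{minimise}}\quad&\frac1K\sum_{k=1}^K\frac1{|I_k|}\sum_{i\in I_k}\zeta_i\\
\text{subject to}\quad&0\le C\le n^A,\quad\gamma\ge0,\quad\text{and, for }k=1,\dots,K,\\
&\zeta_i\ge0,\quad \zeta_i\ge1-y_if^k(x_i)&&(i\in I_k),\\
&y_if^k(x_i)-1-\underline v_i^k+\bar v_i^k=0&&(i\notin I_k),\\
&0\le\alpha_i^k\perp\underline v_i^k\ge0,\quad 0\le C-\alpha_i^k\perp\bar v_i^k\ge0&&(i\notin I_k),\\
&\textstyle\sum_{i\notin I_k}\alpha_i^ky_i=0.
\end{aligned}\tag{$\mathcal M$}
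$$

A feasible point is *$\delta$-optimal* if its objective value is within $\delta$ of the infimum.

It is useful to treat the bias as a third parameter. Given a finite sample and $\theta=(C,\gamma,b)$, the *fixed-bias machine* is

$$
f_\theta=b+C\sum_ia_iy_iG_\gamma(\cdot-x_i),\qquad a_i\in[0,1],\qquad a_i=\begin{cases}1&\text{if }y_if_\theta(x_i)<1,\\0&\text{if }y_if_\theta(x_i)>1.\end{cases}\tag{2.1}
$$

These are the optimality conditions of a convex quadratic program over a cube, so $f_\theta$ exists. It is unique by Lemma 2.1 below. We call $f_\theta$ an *SVM* if also $C\sum_ia_iy_i=0$. The training constraints of $(\mathcal M)$ say precisely that each $f^k$ is an SVM.

For $C,\gamma>0$, an SVM $f=b+g$ minimises $\frac12\|g\|_\gamma^2+C\sum_i(1-y_if(x_i))_+$ over $b$ and $g$. If $C>0$ and both labels occur, then $|b|\le1+Cn$, because otherwise (2.1) contradicts $\sum_ia_iy_i=0$.

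Unless stated otherwise, SVMs are trained on all $n$ examples. Our results also apply to each training set of $(\mathcal M)$, with $A+1$ in place of $A$, since its size lies between $n/3$ and $n$.

We shall use one analytic fact repeatedly. For $g=\sum_i\beta_iG_\gamma(\cdot-x_i)$, a real unit vector $\omega$ and $t\in\mathbb C$,

$$
|g(x+t\omega)|\le e^{\gamma(\operatorname{Im}t)^2}\sum_i|\beta_i|.\tag{2.2}
$$

Suppose that $\sum_i|\beta_i|\le n^{O(1)}$. By Cauchy's estimates, on any ball of radius $O(\gamma^{-1/2})$, the function $b+g$ is then within $1/n$ of a Taylor polynomial of degree $O(\ell)$.

### 2.2 Risks and assumptions

Let $p_+$ and $p_-$ be the class densities, weighted by the class probabilities. Put $p=p_++p_-$, $m=(p_+-p_-)/p$ and $f^*=\operatorname{sign}m$, where $\operatorname{sign}0=1$. Write $[t]_a=\max(-a,\min(a,t))$ for clipping. The excess hinge loss of $f$ decomposes as

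$$
\Delta_f:=(1-yf)_+-(1-yf^*)_+=yf^*w_f+z_f,\qquad w_f:=1-f^*[f]_1,\quad z_f:=(-1-yf)_+ .
$$

The excess misclassification risk and the excess hinge risk are

$$
\mathcal E(f)=\int_{\{\operatorname{sign}f\ne f^*\}}|m|\,p,\qquad \mathcal H(f)=P\Delta_f=P(|m|w_f)+Pz_f .
$$

With $\bar{\mathcal H}(f):=\mathcal H([f]_2)$, we have

$$
\mathcal E(f)\le\mathcal H([f]_1)\le\bar{\mathcal H}(f)\le\mathcal H(f),\qquad\mathcal H(\operatorname{sign}f)=2\,\mathcal E(f).\tag{2.3}
$$

We use two assumptions. The first is local.

**(A1)** There is a point at which $p_+=p_-$ and $\nabla p_+\ne\nabla p_-$, and near which $p_+$ and $p_-$ are positive and continuously differentiable.

**(A2)** The density $p$ is bounded, and $\int e^{\kappa|x|}p(x)\,dx<\infty$ for some $\kappa>0$. The function $m$ has a Lipschitz extension to $\mathbb R^d$ with $\operatorname{vol}\{|x|\le R:|m(x)|\le t\}\lesssim R^dt$ for all $R\ge1$ and $t>0$.

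Both hold for two Gaussian classes with a common covariance matrix and different means. More generally, they hold in any logistic regression model with nonzero slope, provided that $p$ is bounded, has an exponential moment, and is positive and $C^1$ near one point of the decision boundary.

Under (A1), the implicit function theorem gives, after a rigid motion, volume-preserving coordinates $x(t,v)=(\psi(v)+t,v)$. Here $v$ ranges over a cube $V\subset\mathbb R^{d-1}$ and $|t|\le t_0\le1$. These points form a compact set $U$ on which $f^*=\operatorname{sign}t$ and $|m|p\gtrsim|t|$. On a neighbourhood of $U$, the densities $p_\pm$ are Lipschitz and bounded away from zero, and $|m|\le1/5$. Since $|f-f^*|=w_f+(|f|-1)_+$, it follows that

$$
\bar{\mathcal H}(f)\gtrsim\int_V\int_{-t_0}^{t_0}|t|\,\big|[f(x(t,v))]_2-\operatorname{sign}t\big|\,dt\,dv.\tag{2.4}
$$

Under (A2), $P(|x|>\ell^2)$ is smaller than any power of $1/n$. Hence

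$$
P(|m|\le t)\lesssim\ell^{2d}\,t\qquad\text{for }t\ge1/n.\tag{2.5}
$$

### 2.3 Sensitivity of the training problem

If two machines $f$ and $f'$ share the example $(x_i,y_i)$, then (2.1) gives

$$
(a_i-a_i')\,y_i\,\big(f(x_i)-f'(x_i)\big)\le0.\tag{2.6}
$$

Both lemmas below combine this sign condition with the positive definiteness of the kernel, as does the verification of the MPCC-MFCQ-C in [18].

**Lemma 2.1.** *Consider a sample of at most $n$ examples with inputs in a set $S$. Suppose that $|b-b'|\le\delta$ and $|CG_\gamma(x-x')-C'G_{\gamma'}(x-x')|\le\delta$ for all $x,x'\in S$. Then $|f_\theta-f_{\theta'}|\le(n+1)(\delta+\sqrt{C\delta})$ on $S$.*

*Proof.* Let $u=C\sum_i(a_i-a_i')y_iG_\gamma(\cdot-x_i)$. Then $|f_\theta-f_{\theta'}-u|\le(n+1)\delta$ on $S$. By (2.6),
$$\|u\|_\gamma^2=C\sum_i(a_i-a_i')y_iu(x_i)\le Cn(n+1)\delta.$$
Finally, $|u|\le\|u\|_\gamma$ everywhere. ∎

The next estimate uses the fact that (2.6) survives multiplication by positive weights. Weighted estimates of this type go back to Combes and Thomas [8], and the proof is a Gaussian wave packet computation as in proofs of the sharp Gårding inequality.

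**Lemma 2.2.** *Let $f$ and $f'$ be fixed-bias machines with the same $\theta$, trained on two samples of at most $N$ examples each. If the samples coincide in the open ball $B(x,r)$ and $\gamma r^2\ge1$, then*
$$|f(x)-f'(x)|\lesssim CN\exp\big(-\tfrac14(\gamma r^2)^{1/3}\big).$$

*Proof.* By translation and scaling, take $x=0$ and $\gamma=1$. Merging the common examples, write $u=f-f'=\sum_i\beta_iG_1(\cdot-x_i)$ with $\sum_i|\beta_i|\le M:=2CN$. By (2.6), $\beta_iu(x_i)\le0$ whenever $|x_i|<r$.

Put $\tau=\frac12r^{-2/3}$ and $\sigma=4\tau^2/(1+\tau^2)$. Let $Z,Z'$ be independent standard Gaussian vectors, and define
$$\varphi(x)=\exp\big(-\sigma|x|^2+\sqrt2(\tau Z+\mathrm iZ')\cdot x\big),\qquad\Phi=\sum_i\beta_i\varphi(x_i).$$
For $s,t\in\mathbb R^d$, integrating first over $Z'$ gives
$$\mathbb E\,e^{\mathrm i\tau Z\cdot Z'+s\cdot Z+\mathrm it\cdot Z'}=(1+\tau^2)^{-d/2}\exp\frac{|s|^2-2\tau s\cdot t-|t|^2}{2(1+\tau^2)}.$$
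With $s=\sqrt2\tau(x+x')$ and $t=\sqrt2(x-x')$, the last exponent equals $\sigma|x'|^2-|x-x'|^2$. Therefore

$$
e^{-\sigma|x|^2}G_1(x-x')=(1+\tau^2)^{d/2}\,\mathbb E\big[e^{\mathrm i\tau Z\cdot Z'}\varphi(x)\overline{\varphi(x')}\big].\tag{2.7}
$$

Summing (2.7) over pairs of inputs and taking real parts gives
$$(1+\tau^2)^{d/2}\,\mathbb E\big[\cos(\tau Z\cdot Z')|\Phi|^2\big]=\sum_ie^{-\sigma|x_i|^2}\beta_iu(x_i)\le M^2e^{-\sigma r^2}.$$

The cosine is at least $1/2$ unless $|Z|^2+|Z'|^2>2/\tau$. The indicator of this event is at most $\exp\big((|Z|^2+|Z'|^2)/8-1/(4\tau)\big)$. Maximising $|\varphi(x)|$ over $x$ gives $|\Phi|^2\le M^2e^{5|Z|^2/16}$. Since $5/16+1/8<1/2$, we obtain
$$\mathbb E|\Phi|^2\lesssim M^2\big(e^{-\sigma r^2}+e^{-1/(4\tau)}\big)\lesssim M^2e^{-r^{2/3}/2}.$$
Finally, (2.7) with $x=0$ gives $|u(0)|\le(1+\tau^2)^{d/2}\,\mathbb E|\Phi|$. ∎

## 3 Feasible points

In this section, we assume (A1) only.

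### 3.1 Hinge risk

**Proposition 3.1.** *For any sample of at most $n$ examples, every fixed-bias machine $f$ with $C\le n^A$ satisfies the following.*

*(i) $\bar{\mathcal H}(f)\gtrsim(1+\gamma)^{-1}\ell^{-4}$.*

*(ii) If $C<1/(4n)$ or $\gamma>n^{2/d}\ell^2$, then $\bar{\mathcal H}(f)\gtrsim1$.*

*Proof.* (i) Fix $v\in V$ and let $\rho=\min(t_0,\gamma^{-1/2})$. By (2.2), the function $t\mapsto f(x(t,v))$ is within $1/4$ of a polynomial $q$ of degree $N=O(\ell)$ on $[-\rho,\rho]$. Let $M$ be the maximum of $|q|$ on this interval. Markov's inequality for polynomials gives $|q'|\le N^2M/\rho$ there.

If $M\ge4$, then $|q|\ge2$ on a subinterval of length $\rho/(2N^2)$. If $M<4$, then $|q-q(0)|\le1/4$ for $|t|\le\rho/(16N^2)$, so $q\operatorname{sign}t\le1/4$ on one half of this interval. In both cases, $|[f]_2-\operatorname{sign}t|\ge1/2$ on an interval of length $\rho/(16N^2)$. The integral of $|t|$ over that interval is $\gtrsim\rho^2/N^4$, and (2.4) gives the claim.

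(ii) In the first case, $|f-b|\le1/4$ everywhere. In the second, this holds outside $n$ balls of radius $O(\sqrt{\ell/\gamma})$, whose total volume is $O(\ell^{-d/2})$. Now apply (2.4) on the side of the boundary where $bf^*\le0$. ∎

### 3.2 Misclassification risk

Lemma 2.2 controls the value of a machine, whereas classification depends on its sign. We must therefore exclude extremely small values. Put $\varepsilon=\exp(-\ell^6)$.

**Lemma 3.2.** *Let $f=b+\sum_i\beta_iG_\gamma(\cdot-x_i)$ with $|b|+\sum_i|\beta_i|\le n^{A+2}$, and let $\rho:=\ell^2/\sqrt\gamma\le1$. Then the set of $x\in U$ such that*
$$|f(x)|\le3\varepsilon\quad\text{and}\quad\max_{|x'-x|\le\rho}|f(x')|\ge e^{-\ell^4}$$
*has volume $O(1/n)$.*

*Proof.* We use Cartan's estimate [13, Chapter I, Theorem 11]. Let $F$ be holomorphic on $|t|\le2eR$ with $F(0)=1$ and maximum modulus $M$, and let $0<\eta<1$. Then
$$\log|F(t)|\ge-\Big(2+\log\frac{3e}{2\eta}\Big)\log M$$
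for $|t|\le R$, outside discs whose radii sum to at most $4\eta R$.

Cover $U$ by $O(\rho^{-d})$ balls of radius $\rho$. If one of them meets the set in question, it lies within distance $3\rho$ of a point $x_0$ with $|f(x_0)|\ge e^{-\ell^4}$. For a unit vector $\omega$, apply Cartan's estimate to $F(t)=f(x_0+t\omega)/f(x_0)$, with $R=3\rho$ and $\eta=1/n$. By (2.2), $\log M\lesssim\ell^4$. Hence $|f(x_0+t\omega)|\ge e^{-c\ell^5}>3\varepsilon$ for all $t\in[0,3\rho]$ outside a set of length $O(\rho/n)$. In polar coordinates about $x_0$, the ball therefore contributes volume $O(\rho^d/n)$. ∎

The next proposition is the core of the paper. Its second step is Le Cam's two-point method [17], applied to two locations under a single distribution.

**Proposition 3.3.** *Whp, every SVM $f$ with $1/(4n)\le C\le n^A$ and $\ell^{36}\le\gamma\le n^{2/d}\ell^2$ satisfies*
$$\mathcal E(f)\gtrsim\frac{\gamma^{d/2}}{n\,\ell^{11d}}.$$

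*Proof.* Let $\Theta$ be the set of all $\theta=(C,\gamma,b)$ with $C$ and $\gamma$ in these ranges and $|b|\le1+n^{A+1}$. Both labels occur whp, so it suffices to treat the machines $f_\theta$ with $\theta\in\Theta$.

Until Step 4, we fix $\theta$ and replace the sample by a Poisson process $\Pi$ with intensity $np_y(x)$. All estimates are uniform in $\theta$. Set
$$r=\ell^{11}/\sqrt\gamma\le\ell^{-7},\qquad s=c_0(nr^d)^{-1/2},$$
where $c_0$ is a small constant. Since $\ell^{10d}\le nr^d\le n$, we have $s\to0$ and $s\gtrsim n^{-1/2}$.

Let $F(x)$ be the value at $x$ of the fixed-bias machine trained only on the examples in $B(x,r)$. If $|\Pi|\le2n$, then Lemma 2.2 gives

$$
|F(x)-f_\theta(x)|\lesssim n^{A+1}e^{-\ell^{22/3}/4},\quad\text{and hence}\quad|F(x)-f_\theta(x)|\le\varepsilon,\quad\text{for all }x.\tag{3.1}
$$

*Step 1: $F$ is not too small.* Fix $x\in U$, and let $x_1$ be the nearest input. With probability $1-o(1)$, we have $|\Pi|\le2n$ and $|x-x_1|^2\le\ell n^{-2/d}$, so that $G_\gamma(x-x_1)\ge e^{-\ell^3}$. On this event, consider
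$$T=b+C\sum_iy_iG_\gamma(x-x_i).$$
Given everything except the label $y_1$, the variable $T$ takes two values that differ by at least $e^{-\ell^3}/(2n)$. Each has probability at least $2/5$. Thus, with probability at least $2/5-o(1)$, we have $|\Pi|\le2n$ and $|T|\ge e^{-\ell^3}/(4n)$.

Let $\rho=\ell^2/\sqrt\gamma$. If $|f_\theta|<1$ throughout $B(x,\rho)$, then $a_i=1$ for all inputs in that ball, and so $|f_\theta(x)-T|\le2n^{A+1}e^{-\ell^4}$. Whether or not this is the case, the event just described implies $\max_{|x'-x|\le\rho}|f_\theta(x')|\ge e^{-\ell^4}$. Lemma 3.2, Fubini's theorem and (3.1) now give

$$
\int_V\int_s^{2s}\mathbb P\big(|F(x(t,v))|>2\varepsilon\big)\,dt\,dv\ge\big(\tfrac25-o(1)\big)s|V|,\tag{3.2}
$$

where $|V|$ is the volume of $V$. Here we used $1/n=o(s)$.

*Step 2: $F$ cannot distinguish the two sides.* Let $x=x(t,v)$ and $x'=x(-t,v)$ with $s\le t\le2s$. The kernel is translation invariant. Hence $F(x)$ and $F(x')$ are the same function of two Poisson processes on $B(0,r)\times\{-1,1\}$, with intensities $np_y(x+\cdot)$ and $np_y(x'+\cdot)$.

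The Hellinger affinity of these processes is $e^{-D/2}$, where
$$D=n\sum_{y=\pm1}\int_{B(0,r)}\Big(\sqrt{p_y(x+\xi)}-\sqrt{p_y(x'+\xi)}\Big)^2d\xi\lesssim nr^ds^2=c_0^2.$$
Their total variation distance is at most $\sqrt{1-e^{-D}}$, which is at most $1/10$ for small $c_0$. Therefore
$$\mathbb P(F(x)<-2\varepsilon)+\mathbb P(F(x')>2\varepsilon)\ge\mathbb P(|F(x)|>2\varepsilon)-\tfrac1{10}.$$
Define
$$W_\theta=\{x(t,v):\ v\in V,\ s\le|t|\le2s,\ f^*F<-2\varepsilon\text{ at this point}\}.$$
By (3.2), $\mathbb E\operatorname{vol}W_\theta\ge s|V|/4$.

*Step 3: concentration.* Split $V$ into $J$ congruent cubes with sides between $2r$ and $4r$. Since $d\ge2$, we have $J\gtrsim1/r\ge\ell^7$. The part of $W_\theta$ above one cube has volume at most $2s|V|/J$.

Divide the cubes into $2^{d-1}$ classes according to the parities of their coordinates. Within a class, these volumes are independent, because they depend on the restrictions of $\Pi$ to disjoint sets. Hoeffding's inequality, applied to each class, gives

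$$
\mathbb P\big(\operatorname{vol}W_\theta<s|V|/8\big)\lesssim e^{-c\ell^7}.\tag{3.3}
$$

*Step 4: all parameters at once.* For $\gamma,\gamma'\ge1$, we have $\sup|G_\gamma-G_{\gamma'}|\le|\gamma-\gamma'|$. By Lemma 2.1 with $S=\mathbb R^d$, there is therefore a deterministic set $\Theta'\subset\Theta$ of cardinality $e^{O(\ell^6)}$ with the following property. For each $\theta\in\Theta$, some $\theta'\in\Theta'$ has $\gamma'\ge\gamma/2$ and $\sup|f_\theta-f_{\theta'}|\le\varepsilon$ on every sample of size $n$.

Conditioning $\Pi$ on $|\Pi|=n$ recovers the original sample, and this event has probability $\gtrsim n^{-1/2}$. By (3.3) and a union bound, whp $\operatorname{vol}W_{\theta'}\ge s'|V|/8$ for all $\theta'\in\Theta'$, where $s'$ is the value of $s$ at $\theta'$. On $W_{\theta'}$, we have $|m|p\gtrsim s'$ and, by (3.1), $f^*f_\theta<0$. Hence $\mathcal E(f_\theta)\gtrsim(s')^2\gtrsim\gamma^{d/2}/(n\ell^{11d})$. ∎

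**Theorem 3.4.** *Assume (A1). Whp, every SVM $f$ with $0\le C\le n^A$ and $\gamma\ge0$ satisfies*
$$\Big(\mathcal E(f)+\frac1n\Big)\,\bar{\mathcal H}(f)^{d/2}\gtrsim\frac1{n\,\ell^{20d}}.$$
*The same holds for every fold classifier $f^k$ at every feasible point of $(\mathcal M)$, and it holds with $\mathcal H$ in place of $\bar{\mathcal H}$.*

*Proof.* If $(C,\gamma)$ lies outside the ranges of Proposition 3.3, then $\bar{\mathcal H}(f)\gtrsim\ell^{-40}$ by Proposition 3.1, and the term $1/n$ suffices. Otherwise, Propositions 3.1(i) and 3.3 give $\mathcal E(f)\bar{\mathcal H}(f)^{d/2}\gtrsim1/(n\ell^{13d})$. For the last sentence, apply this to each training set and use (2.3). ∎

No optimality at the upper level is assumed in Theorem 3.4. It therefore covers every stationary point of $(\mathcal M)$, as well as the output of any derivative-free method.

## 4 Global solutions

We now assume (A1) and (A2). We need a feasible point with a small hinge risk, and a bound showing that the continuum of hyperparameters cannot overfit the validation data by much.

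### 4.1 A feasible point with small hinge risk

**Proposition 4.1.** *Let $C=1$ and $\gamma=h^{-2}$, where $h$ is deterministic and within a constant factor of $n^{-1/(d+2)}$. Whp, every SVM $f$ with these hyperparameters satisfies $\mathcal H(f)\le\ell^ch^2$.*

*Proof.* Note that $h^{-d}/n\asymp h^2$. Let $\Omega$ be a cube centred at the origin, with side between $4\ell^2$ and $5\ell^2$, partitioned into $J\lesssim\ell^{2d}h^{-d}$ cubes $Q$ of side $h$. Whp, all inputs lie in $\Omega$ and both labels occur. Then $f=b+g$ with $|b|\le n+1$ and $|g|\le n$.

By (2.2), on each $Q$ the function $f$ is within $1/n$ of a polynomial $q$ of degree $N=O(\ell)$. Put $q=f^*$ outside $\Omega$. Replacing $f$ by $q$ changes $\mathcal H(f)$ and $P_n\Delta_f$ by $O(1/n)$.

*Step 1: deviations on each cube.* Fix $Q$ and two signs $\sigma,\sigma'$. Consider the sets
$$B=\{(x,y):x\in Q,\ y=\sigma,\ f^*(x)=\sigma',\ \tilde q(x)>0\},$$
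where $\tilde q$ ranges over the polynomials of degree at most $N$. They form a class of Vapnik–Chervonenkis dimension $O(\ell^d)$. The relative deviation inequalities [5, Theorem 5.1] state that, in a class of dimension $D$, with probability at least $1-n^{-2}$ all sets satisfy $|P_nB-PB|\lesssim\sqrt{PB\cdot D\ell/n}+D\ell/n$. A union bound shows that whp, for all $Q,\sigma,\sigma'$ and $\tilde q$,

$$
|P_nB-PB|\lesssim\sqrt{\lambda\,PB}+\lambda,\qquad\lambda:=\ell^{d+1}/n.\tag{4.1}
$$

Let $\nu_Q=\max(h,\inf_Q|m|)$. We have $w_q=\int_0^2\mathbf 1\{f^*q<1-t\}\,dt$. Within $Q$, each level set in this integral is a union of four sets $B$, on each of which $yf^*$ is constant. Thus (4.1) and the arithmetic–geometric mean inequality give
$$\big|(P_n-P)(yf^*w_q\mathbf 1_Q)\big|\le\tfrac12\nu_QP(w_q\mathbf 1_Q)+c\lambda/\nu_Q.$$
Since $m$ is Lipschitz, $|m|+h\lesssim\nu_Q$ on $Q$. By (2.5) and (A2), respectively,
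$$\sum_Q\nu_QP(w_q\mathbf 1_Q)\le P(|m|w_q)+\ell^ch^2,\qquad\sum_Q\frac1{\nu_Q}\lesssim h^{-d}\int_\Omega\frac{dx}{|m|+h}\le\ell^ch^{-d}.$$

Similarly, $z_q=\int_0^\infty\mathbf 1\{yq<-1-t\}\,dt$, and on $Q$ the integrand vanishes for $t>\sup_Q|q|$. As (4.1) implies $P_nB\ge\frac12PB-c\lambda$, we get $P_nz_q\ge\frac12Pz_q-c\lambda\sum_Q\sup_Q|q|$. Altogether,

$$
P_n\Delta_f\ge\tfrac12\mathcal H(f)-\ell^ch^2-c\lambda\sum_Q\sup_Q|f|.\tag{4.2}
$$

*Step 2: the last term.* Choose $x_Q$ in the closure of $Q$ to maximise $|g|$. The matrix $(G_\gamma(x_Q-x_{Q'}))$ has bounded row sums, so $\sum_Qg(x_Q)^2\lesssim\|g\|_\gamma^2$. Hence $\Gamma:=\sum_Q|g(x_Q)|\lesssim\sqrt J\|g\|_\gamma$. Moreover,
$$\mathcal H(f)\ge Pz_f\gtrsim\int_U(|f|-1)_+\ge(|b|-1)\operatorname{vol}U-h^d\Gamma,$$
so that $|b|\lesssim1+\mathcal H(f)+h^d\Gamma$. The last term of (4.2) is therefore at most
$$c\lambda(J|b|+\Gamma)\le\ell^ch^2\big(1+\mathcal H(f)\big)+\ell^ch\,\frac{\|g\|_\gamma}{\sqrt n}\le\frac{\mathcal H(f)}4+\ell^ch^2+\frac{\|g\|_\gamma^2}{2n}.$$
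Consequently,

$$
P_n\Delta_f+\frac{\|g\|_\gamma^2}{2n}\ge\frac{\mathcal H(f)}4-\ell^ch^2.\tag{4.3}
$$

*Step 3: a comparison function.* As in [16], let $g_0$ be the convolution of $f^*\mathbf 1_\Omega$ with the probability density proportional to $G_{2\gamma}$. Then $|g_0|\le1$, and the Fourier transform gives $\|g_0\|_\gamma^2=(\gamma/\pi)^{d/2}\operatorname{vol}\Omega\le\ell^cnh^2$.

If $|x|\le\ell^2$ and $|m(x)|>ch\ell$ for a sufficiently large $c$, then $f^*\mathbf 1_\Omega$ is constant on $B(x,h\ell)$. In that case $w_{g_0}(x)\le1/n$. By (2.5), $P\Delta_{g_0}\le\ell^ch^2$ and $P\Delta_{g_0}^2\le\ell^ch$. Since $\sqrt{h/n}\lesssim h^2$, Chebyshev's inequality gives $P_n\Delta_{g_0}\le\ell^ch^2$ whp.

The SVM minimises the left-hand side of (4.3). Comparing it with $g_0$ completes the proof. ∎

### 4.2 Validation over the continuum

Let $P^k$ be the empirical measure of fold $k$, and let the $k$-th *training set* be the complement of that fold.

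**Lemma 4.2.** *Whp, for each $k$, the inequality*

$$
|P^k\Delta_\phi-\mathcal H(\phi)|\le\tfrac12\mathcal H(\phi)+\ell^cn^{-2/3}\tag{4.4}
$$

*holds simultaneously for*

*(i) all $\phi$ in a given family of $n^{O(1)}$ functions with values in $[-2,2]$ that depends only on the $k$-th training set;*

*(ii) $\phi=[f]_2$ and $\phi=[nf]_1$, for all SVMs $f$ on the $k$-th training set with $C\le n^A$ and $\gamma\ge0$.*

*Proof.* (i) For $|\phi|\le2$, we have $|\Delta_\phi|\le3$. Splitting according to whether $|m|\le n^{-1/3}$ and using (2.5) gives
$$P\Delta_\phi^2\lesssim Pw_\phi+Pz_\phi\lesssim n^{1/3}\mathcal H(\phi)+\ell^cn^{-1/3}.$$
Condition on the training set. Bernstein's inequality and a union bound show that, whp, the left-hand side of (4.4) is $\lesssim\sqrt{\ell\,P\Delta_\phi^2/n}+\ell/n$ for all $\phi$ in the family. This implies (4.4).

(ii) Whp, both labels occur in each training set, all inputs lie in $S=B(0,\ell^2)$, and no two inputs are within distance $n^{-2}$.

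Suppose first that $C>0$ and $\gamma\le n^5$. On $S-S$, we have $|G_\gamma-G_{\gamma'}|\le4\ell^4|\gamma-\gamma'|$. Lemma 2.1 thus gives a deterministic set of $n^{O(1)}$ parameters $\theta'$ such that every such SVM is within $n^{-2}$ of some $f_{\theta'}$ on $S$.

Suppose next that $C=0$ or $\gamma>n^5$. Then $|f-b|\le n^{-2}$ at all points at distance at least $n^{-2}$ from the training inputs. These points include all validation inputs and have probability $1-O(1/n)$. Here we approximate by the constants in an $n^{-2}$-net of $[-2,2]$.

In both cases, $\phi$ is within $O(1/n)$ of the correspondingly clipped member of a family as in (i). This holds at all validation inputs and outside a set of probability $O(1/n)$. Hence $P^k\Delta_\phi$ and $\mathcal H(\phi)$ differ from their values at that member by $O(1/n)$, and (i) applies. ∎

### 4.3 The exact rate

**Theorem 4.3.** *Assume (A1) and (A2), and put $h=n^{-1/(d+2)}$. The following statements hold whp.*

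*(i) For every $\delta\ge0$, every $\delta$-optimal point of $(\mathcal M)$ and every $k$,*
$$\frac{(\delta+h^2)^{-d/2}}{n\,\ell^c}-\frac1n\ \le\ \mathcal E(f^k)\ \le\ \ell^c(\delta+h^2).$$

*(ii) Problem $(\mathcal M)$ has a global solution. At every $h^2$-optimal point, and in particular at every global solution,*
$$\ell^{-c}n^{-2/(d+2)}\le\mathcal E(f^k)\le\ell^cn^{-2/(d+2)},\qquad\ell^{-c}n^{2/(d+2)}\le\gamma\le\ell^cn^{2/(d+2)}.$$

*(iii) If an SVM $f$ is retrained on all $n$ examples with the hyperparameters of an $h^2$-optimal point, then $\mathcal E(f)\ge\ell^{-c}n^{-2/(d+2)}$.*

*Proof.* Let $L^*$ be the average over the folds of the validation hinge loss of $f^*$. The objective value of a feasible point is at least $L^*+\frac1K\sum_kP^k\Delta_{f^k}$, with equality for the smallest feasible $\zeta$.

Take $C=1$ and $\gamma=h^{-2}$, and in each fold take the SVM $f$ with the smallest bias. Write $\Delta_f=\Delta_{[f]_1}+z_f$. Lemma 4.2(i) bounds the validation mean of the first term. By Markov's inequality, conditionally on the training set, $P^kz_f\le\ell\,\mathcal H(f)$ with probability at least $1-1/\ell$. Since $n^{-2/3}\le h^2$, Proposition 4.1 shows that the infimum of $(\mathcal M)$ is at most $L^*+\ell^ch^2$ whp.

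Now consider any $\delta$-optimal point. We have $\Delta_{f^k}\ge\Delta_{[f^k]_2}$, so Lemma 4.2(ii) gives

$$
\bar{\mathcal H}(f^k)\le\ell^c(\delta+h^2)\qquad\text{for }k=1,\dots,K.\tag{4.5}
$$

The upper bound in (i) follows from (2.3), and the lower bound from Theorem 3.4. For $\delta=h^2$, they give the bounds on $\mathcal E(f^k)$ in (ii), because $h^{-d}/n=h^2$.

Let $\delta=h^2$. By (4.5) and Proposition 3.1, we have $\gamma\ge\ell^{-c}h^{-2}$, and $(C,\gamma)$ lies in the ranges of Proposition 3.3, both for each training set and for the whole sample. Applied to the whole sample, that proposition gives (iii). Applied to a training set, it gives $\gamma^{d/2}\le n\ell^c\mathcal E(f^k)\le\ell^ch^{-d}$.

Finally, the $h^2$-optimal points form a nonempty closed set on which $C>0$ and $\gamma$ is bounded. All the other variables are then bounded too, so a global solution exists. ∎

For distributions such as ours with bounded support, the classical bound for a Gaussian SVM is $n^{-2/(d+3)+o(1)}$; see [15, Chapter 8] and [16], and [10] for a version with an intrinsic dimension. Blaschzyk and Steinwart [4] obtain the exponent $2/(d+2)$ for localised SVMs, which train a separate machine with its own hyperparameters on each cell of a partition. Step 1 of Proposition 4.1 uses their idea of letting the variance bound depend on the distance to the boundary. The adaptive results in [4, 10, 15] are upper bounds for clipped machines without bias, validated on finite grids. Theorem 4.3 concerns the ordinary SVM with bias, tuned over a continuum, and its bounds match.

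## 5 Application

### 5.1 Two Gaussian classes

In the *two-Gaussian model*, the label $y$ is uniform on $\{-1,1\}$ and $x-y\mu$ is an independent standard Gaussian vector, for some $\mu\ne0$. Here $m(x)=\tanh(\mu\cdot x)$, and (A1) and (A2) hold. The next result is a quantitative use of the linear limit of the Gaussian SVM, due to Keerthi and Lin [11].

**Proposition 5.1.** *In the two-Gaussian model, let $C=1$ and $\gamma=\sigma/n$ for a deterministic $\sigma\in[1/8,1]$. Whp, every SVM $f$ with these hyperparameters satisfies $\mathcal E(f)\le\mathcal H([n'f]_1)\lesssim\ell^8/n$ for all $n'\ge n$.*

*Proof.* Whp, all inputs satisfy $|x_i|\le\ell$. Expand the kernel to first order and use $\sum_ia_iy_i=0$. For some $b'$, this gives
$$f(x)=u\cdot x+b'+O(\ell^4/n)\quad\text{for }|x|\le\ell,\qquad u=\frac{2\sigma}n\sum_ia_iy_ix_i.$$
Define $J_n(v,\beta)=|v|^2/(4\sigma)+P_n(1-y(v\cdot x+\beta))_+$ and $\bar a=\frac1n\sum_ia_i$. Since $t_+\ge a_it$ for all $t$,
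$$J_n(v,\beta)\ge\frac{|v|^2}{4\sigma}+\bar a-\frac{v\cdot u}{2\sigma}\ge\bar a-\frac{|u|^2}{4\sigma}.$$
By (2.1), $(1-y_if(x_i))_+=a_i(1-y_if(x_i))$. So $(u,b')$ attains this lower bound up to $O(\ell^4/n)$.

With $Z$ a standard normal variable, the expectation of $J_n$ is
$$J(v,\beta)=\frac{|v|^2}{4\sigma}+\frac12\sum_\pm\mathbb E\big(1-v\cdot\mu\pm\beta-|v|Z\big)_+ .$$
This function is convex and coercive. It is even in $\beta$ and invariant under orthogonal maps that fix $\mu$. It therefore has a minimiser $\vartheta=(t\mu,0)$. We have $t>0$, because $t\mapsto J(t\mu,0)$ has derivative $-|\mu|^2$ at zero.

Near $\vartheta$, the function $J$ is smooth and $\partial_\beta^2J>0$. Together with the quadratic term, this makes its Hessian positive definite. By compactness, $t$ and the smallest eigenvalue of this Hessian are bounded away from zero, uniformly in $\sigma$.

Let $\rho=\ell^3/\sqrt n$. By symmetrisation and contraction [5, Section 3], the oscillation of $J_n-J$ on the ball $B(\vartheta,\rho)$ has expectation $O(\rho/\sqrt n)$. It is thus at most $\ell^4/n$ whp. Then $J_n-J_n(\vartheta)\gtrsim\ell^6/n$ on the boundary of this ball and, by convexity, outside it. Hence $|(u,b')-\vartheta|\le\rho$, and
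$$|f(x)-t\mu\cdot x|\lesssim\ell^4/\sqrt n\qquad\text{for }|x|\le\ell.$$
It follows that $w_{n'f}(x)=0$ unless $|x|>\ell$ or $|\mu\cdot x|\lesssim\ell^4/\sqrt n$. Integrating $|m|w_{n'f}$ gives the claim. ∎

Propositions 4.1 and 5.1 show that the trade-off of Theorem 3.4 is attained, up to logarithmic factors, at both of its ends. Both examples have $C=1$. In the two-Gaussian model, $\gamma=1/n$ is nearly ideal for classification, yet $(\mathcal M)$ selects $\gamma\approx n^{2/(d+2)}$.

### 5.2 Comparison with grid search and a modified model

Let $(\mathcal M')$ be obtained from $(\mathcal M)$ by replacing the two validation constraints for each $i\in I_k$ with

$$
\zeta_i-1+n\,y_if^k(x_i)-s_i+\bar s_i=0,\qquad0\le\zeta_i\perp s_i\ge0,\qquad0\le2-\zeta_i\perp\bar s_i\ge0.
$$

These constraints force $\zeta_i=1-y_i[nf^k(x_i)]_1$, a steep ramp that approximates twice the misclassification loss. Counting validation errors through complementarity constraints is an established idea [12, 14]. The version above is chosen to preserve the constraint qualification.

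Recall from [18] that the MPCC-MFCQ-C holds at a feasible point if no nontrivial combination of active constraint gradients vanishes, subject to two sign restrictions. The multipliers of the ordinary inequalities are non-negative, and the two multipliers of each complementarity pair have a non-negative product. By [18, Proposition 4.2], it holds for $(\mathcal M)$ at every feasible point satisfying the following condition.

**(R)** We have $0<C<n^A$ and $\gamma>0$. In each fold, the training inputs are distinct and $0<\alpha_i^k<C$ for some $i$.

By *grid search* we mean minimising the average validation error over a deterministic set of $n^{O(1)}$ pairs $(C,\gamma)$, with each SVM computed from its training set alone. We require the grid to contain a pair with $C=1$ and $1/(2n)\le\gamma\le1/n$. For instance, $C=1$ and $\gamma\in\{2^j:|j|\le2\ell\}$ will do.

**Theorem 5.2.** *The following statements hold.*

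*(i) Problem $(\mathcal M')$ satisfies the MPCC-MFCQ-C at every feasible point satisfying (R).*

*(ii) Under (A1) and (A2), whp every $n^{-2/3}$-optimal point of $(\mathcal M')$ has $\mathcal E(f^k)\le\ell^cn^{-2/(d+2)}$ for all $k$.*

*(iii) In the two-Gaussian model, whp the fold classifiers selected by grid search, and those at every $n^{-2/3}$-optimal point of $(\mathcal M')$, satisfy $\mathcal E(f^k)\le\ell^cn^{-2/3}$. Those at every global solution of $(\mathcal M)$ satisfy $\mathcal E(f^k)\ge\ell^{-c}n^{-2/(d+2)}$.*

*Proof.* (i) Take a vanishing combination that obeys the sign restrictions, and fix a validation index $i$. Let $\lambda$ be the multiplier of the new equation. Let $(\nu,\xi)$ and $(\bar\nu,\bar\xi)$ be those of the two new pairs, with zero multipliers for inactive constraints. The components for $\zeta_i$, $s_i$ and $\bar s_i$ read
$$\lambda+\nu-\bar\nu=0,\qquad\xi=\lambda,\qquad\bar\xi=-\lambda.$$
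Multiplying the first by $\lambda$ gives $\lambda^2+\nu\xi+\bar\nu\bar\xi=0$. Hence $\lambda=\xi=\bar\xi=0$ and $\nu=\bar\nu$. The constraints $\zeta_i\ge0$ and $\zeta_i\le2$ cannot both be active, so $\nu=\bar\nu=0$. The remaining combination involves only the training constraints, and it is trivial by the result for $(\mathcal M)$.

(ii) The objective of $(\mathcal M')$ equals $L^*+\frac1K\sum_kP^k\Delta_{[nf^k]_1}$. By Lemma 4.2(ii) and (2.3), every $n^{-2/3}$-optimal point satisfies

$$
\sum_k\mathcal E(f^k)\le\sum_k\mathcal H([nf^k]_1)\le3\sum_k\mathcal H([n\tilde f^k]_1)+\ell^cn^{-2/3},\tag{5.1}
$$

where the $\tilde f^k$ are the fold classifiers at any feasible point. Since $w_{nf}\le2w_f$, we have $\mathcal H([nf]_1)\le2\mathcal H(f)$. Now take the $\tilde f^k$ from Proposition 4.1.

(iii) For $(\mathcal M')$, take the $\tilde f^k$ in (5.1) from Proposition 5.1. For grid search, twice the average validation error equals $L^*+\frac1K\sum_kP^k\Delta_{\operatorname{sign}f^k}$. Lemma 4.2(i) and (2.3) then give $\sum_k\mathcal E(f^k)\le3\sum_k\mathcal E(\tilde f^k)+\ell^cn^{-2/3}$ for the classifiers $\tilde f^k$ at any grid point. Proposition 5.1 applies at the prescribed grid point. The last claim is part of Theorem 4.3(ii). ∎

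Table 1 collects these rates.

| Choice of hyperparameters | Excess misclassification risk | Result |
|---|---|---|
| Global solution of $(\mathcal M)$ | exactly $n^{-2/(d+2)}$ | Theorem 4.3 |
| Grid search on validation accuracy | at most $n^{-2/3}$ | Theorem 5.2 |
| Global solution of $(\mathcal M')$ | at most $n^{-2/3}$ | Theorem 5.2 |
| $C=1$, $\gamma=1/n$ | at most $n^{-1}$ | Proposition 5.1 |

**Table 1.** Rates of the fold classifiers in the two-Gaussian model, whp and up to logarithmic factors, for fixed $d\ge2$ and $C\le n^A$.

## 6 Conclusion

We proved that the hinge risk and the misclassification risk of a Gaussian SVM conflict as soon as the class densities are smooth and positive near one transversal crossing. Under the additional conditions (A2), this determines the rate of the global solutions of the hinge-loss tuning model to be $n^{-2/(d+2)}$, up to logarithmic factors. For two Gaussian classes, the loss relative to grid search comes from the upper-level objective, and a modified MPCC removes it.

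Our results are asymptotic in $n$ for fixed $d$, and we have not optimised the logarithmic factors. They do not contradict the experiments of [18], which compare running times of local methods at moderate sample sizes. We have not treated values of $C$ beyond every power of $n$, nor validation by the clipped hinge loss as in [15]. We also make no claim that $(\mathcal M')$ is easy to solve globally. Its numerical behaviour under penalisation is a natural subject for future work.
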